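\documentclass[preprint,amsmath,amssymb]{revtex4-2}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Origin of Binder Dip in Random Language Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Random Language Model is an ensemble of probabilistic context-free grammars with $N$ symbols and lognormal rule weights at a temperature $\epsilon$. The Binder parameter of the probability of occurrence of a symbol has a dip, which deepens with $N$ in simulations and has been cited both for and against a phase transition. We ask which grammars produce the dip, and answer rigorously for large $N$. Its depth is asymptotically $0.0832\ldots\times N^2$, with an explicit constant, and this depth is reached to leading order exactly when $\epsilon\ln^3N\to0$. It is due to a fraction of about $1/N$ of the grammars, in which some symbol prefers the rule $A\to AA$. At fixed $x=\epsilon\ln N$, we obtain the growth exponents of all absolute central moments of order at least two. They reveal a second dip at $x=\sqrt{17}/8$, of depth $N^{5-\sqrt{17}+o(1)}$, separated from the first by a cusp at $x=3/10$. Neither dip lies at the freezing point $x=1/8$.
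\end{abstract}

\maketitle

\section{Introduction}

A context-free grammar builds a sentence by rewriting symbols along a tree \cite{Chomsky}. If the rewriting rules are given probabilities, and these are drawn at random, one obtains an ensemble in which to ask what languages have in common. De Giuli's Random Language Model (RLM) is such an ensemble \cite{DeGiuli}. It has $N$ nonterminal symbols and lognormal rule weights, whose spread grows as a temperature $\epsilon$ is lowered. Simulations suggested that structured language sets in at a phase transition.

Nakaishi and Hukushima \cite{NH} reduced the order parameter of the model to the probability $\pi_A$ of occurrence of a symbol $A$, and found no singularity at finite $N$. To study large $N$, they simulated the Binder parameter $U$ of $\pi_A$. It has a negative dip, whose position and depth they fitted by powers of $N$. The drift of the position to zero was their evidence against a transition. Lalegani and De Giuli \cite{LD} read the growing depth as a sign in favor of one. More recently, Refs.~\cite{GDG,DeGiuli26} developed a theory in the variable $x=\epsilon\ln N$. Using the random energy model \cite{Derrida} and a semi-annealed approximation, they locate changes of behavior at $x=1$ and $1/2$, and freezing at $x=1/8$. To our knowledge, the large-$N$ behavior of $U$ itself has not been derived.

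Stationary distributions of random Markov chains have been studied rigorously for random digraphs \cite{ABP}, for sparse or heavy-tailed rows \cite{BCS}, and for dense rows \cite{CHR}. These results describe typical realizations. They do not determine $U$, because $N\pi_A$ can be as large as $N$, so that events of probability $N^{-4}$ can affect its fourth moment.

We therefore ask which grammars produce the dip. The answer is the rare grammars in which one symbol reproduces itself and takes over the derivation. We prove that, uniformly in $\epsilon>0$,
\begin{equation}
 \frac{U}{N^2}=-\frac{ct}{3(1+ct)^2}+o(1),
 \qquad t=\exp\left(-\sqrt{8\epsilon\ln^3N}\right),
 \label{main}
\end{equation}
where $c=0.948\ldots$ is given by Eq.~(\ref{c}). We also find the exponent of $1-U$ at every fixed $x$, Eq.~(\ref{u}), which shows that a second dip exists.

Sec.~\ref{model} defines the model and collects elementary estimates. Sec.~\ref{analysis} identifies the grammars in which $\pi_A$ is large, treats the cases $0<x<\infty$ and $x=0$ in turn, and combines them into Eq.~(\ref{main}). Sec.~\ref{conclusion} discusses the consequences and what remains open. The appendices prove the probabilistic estimates used on the way.

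\section{Model and Binder parameter}
\label{model}

\subsection{Random Language Model}

The rule $A\to BC$ has weight $w_{ABC}=\exp(\sigma g_{ABC})$, where the $g_{ABC}$ are independent standard Gaussian variables and $\sigma^2=1/(2\epsilon)$. We call the $N^2$ rules with left-hand side $A$ the \emph{row} $A$. The rule probabilities are
\[
 M_{ABC}=\frac{w_{ABC}}{S_A},\qquad S_A=\sum_{B,C}w_{ABC}.
\]
As in the large-$N$ analysis of Ref.~\cite{NH}, the emission probability is $p=0$, so the derivation is the infinite binary tree. The symbols along a uniformly chosen branch form a Markov chain with transition matrix
\[
 P(A,B)=\frac12\sum_C(M_{ABC}+M_{ACB}).
\]
The probabilities of occurrence form its unique stationary distribution, $\pi=\pi P$ \cite{NH}. In the notation of that paper, $\epsilon=\epsilon_M$ and $P=W^{\mathsf T}$.

\subsection{Binder Parameter}

Vectors are row vectors, and $\one=(1,\ldots,1)$. Put $Z=N\pi$ and $\Delta=Z-\one$. Writing $\E$ for the average over grammars, we have $\E\Delta_A=0$ by symmetry. The Binder parameter \cite{Binder} is
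\[
 U=1-\frac{\E\Delta_A^4}{3(\E\Delta_A^2)^2}.
\]

Throughout, $\ell=\ln N$ and $n=\lceil\ell^2\rceil$. We let $N\to\infty$ along a sequence of temperatures with $\epsilon\ell\to x\in[0,\infty]$. A probability is \emph{negligible} if it is $O(N^{-m})$ for every $m$. For nonnegative variables, $Y\prec Y'$ means that $\Prob(Y>N^\delta Y')$ is negligible for every $\delta>0$. Since $|\Delta_A|\le N$, negligible events do not affect moment estimates of polynomial size.

For example, a column sum of $P$ has mean one and independent terms in $[0,1]$. By the Chernoff bound and interpolation between $k=1$ and $k=\infty$,
\begin{equation}
 \kappa\equiv\max_A\sum_BP(B,A)\prec1,
 \qquad \|fP\|_k\le\kappa\|f\|_k.
 \label{kappa}
\end{equation}

\subsection{Weights in a Row}
\label{rows}

In this subsection $0<x<\infty$, so that $\Prob(w>N^b)=N^{-xb^2+o(1)}$ for $b\ge0$. Define
\[
 \phi=\begin{cases}\sqrt{2/x},&x\le1/8,\\ 2+1/(4x),&x\ge1/8,\end{cases}
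 \qquad h_k(a)=ka-x(\phi+a)^2,
\]
and
\begin{equation}
 \chi_k=2+\max_{a\le0}h_k(a),\qquad
 \tau_k=\max_{0\le a\le1}h_k(a).
 \label{exponents}
\end{equation}
Here $N^\phi$ is the usual size of the partition function of a random energy model with $N^2$ levels. Note that $x\phi^2\ge2$. For $k\ge1$,
\begin{equation}
 \chi_k=\begin{cases}
 2-x\phi^2,&x\le(2k-1)/8,\\
 2-2k+k(k-1)/(4x),&x\ge(2k-1)/8,
 \end{cases}
 \label{chi}
\end{equation}
and in particular $\chi_1=0$. Integrating the tail of $w$ shows that the truncated weight $v=\min(1,wN^{-\phi})$ satisfies
\begin{equation}
 N^2\E v^k=N^{\chi_k+o(1)}.
 \label{v}
\end{equation}

Let $w_A^*$ be the largest weight in row $A$, and let $S_A^\circ$ be the sum that remains when the $n^2$ largest weights are deleted. Put $b_0=\min\{1/(2x),\phi\}$, so that $xb_0^2\le2$ and $2-xb_0^2+b_0=\phi$. For $0<b<b_0$, the number of weights above $N^b$ is binomial with mean $N^{2-xb^2+o(1)}$, a positive power of $N$. Applying the Chernoff bound and letting $b\uparrow b_0$ gives
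\begin{equation}
 N^\phi\prec S_A^\circ,\qquad N^{b_0}\prec w_A^*.
 \label{rowlower}
\end{equation}
In the other direction, for every $\delta>0$ there is $\delta'>0$ such that
\begin{equation}
 \Prob(S_A>N^{\phi+\delta})=O(N^{-\delta'}).
 \label{rowupper}
\end{equation}
Indeed, some weight exceeds $N^{\phi+\delta/2}$ with probability at most $N^{2-x(\phi+\delta/2)^2+o(1)}$. Otherwise $S_A\le N^{\phi+\delta/2}\sum v$, and Markov's inequality applies because $\chi_1=0$.

\section{Analysis}
\label{analysis}

\subsection{Self-reproducing Rule}

We begin with two relations that hold at all temperatures. The first describes the effect of the rule $A\to AA$. Let $\Omega=\pi_A/(1-\pi_A)$, and let a prime refer to the grammar in which $w_{AAA}$ is replaced by zero. The mean return time to $A$ is $1/\pi_A$, so $1/\Omega=\sum_{B\ne A}P(A,B)m_B$, where $m_B$ is the mean time to reach $A$ from $B$. These times do not involve row $A$, and $P(A,B)=P'(A,B)S_A'/S_A$ for $B\neq A$. Hence
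\begin{equation}
 \Omega=\left(1+\frac{w_{AAA}}{S_A'}\right)\Omega'.
 \label{odds}
\end{equation}

The second relation shows that other ways of making $\pi_A$ large are much rarer. Let $\mathcal F$ be generated by the ranked weights of all rows. Given $\mathcal F$, the right-hand sides of the rules are attached to the ranks by independent uniform bijections. Thus the event $\mathcal T_A$ that $A\to AA$ is the heaviest rule of row $A$ has $\Prob(\mathcal T_A|\mathcal F)=N^{-2}$.

For a fixed grammar, run the chain from $B$ until the first time $T$ at which it has visited $n+1$ distinct symbols. Let $K(B,C)$ be the probability that it ends at $C$. Let $R(B,A)$ be the probability of a visit to $A$ before $T$, and $G(B,A)$ the mean number of such visits. Finally, let $e_A$ be the probability that $T=n$ for the chain started at $A$, and put $\mathcal E_A=\{e_A<1/n\}\setminus\mathcal T_A$. Appendix~\ref{walks} proves that, for large $N$ and uniformly in $\epsilon$,
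\begin{equation}
 \max_{B,C}K(B,C)\prec\frac1N,\qquad
 \sum_BR(B,A)\prec1,\qquad
 \Prob(\mathcal E_A|\mathcal F)\le N^{-5/2}.
 \label{three}
\end{equation}

Let $\nu$ be a stationary distribution of $K$. Since $GP=G-I+K$, the measure $\nu G$ is invariant under $P$. Its mass is at least one, so $\pi_A\le(\nu G)_A$. Restarting the count of distinct symbols can only delay $T$, which gives $G(B,A)\le R(B,A)G(A,A)$. As $\nu_B\le\max K$, we obtain $Z_A\prec G(A,A)$.

Restarting also gives $G(A,A)\le1+(1-e_A)G(A,A)$, so $G(A,A)\le1/e_A$. Moreover, before time $T$ at most $n^2$ rules of row $A$ have both children among the visited symbols. Each visit to $A$ is therefore followed by a new symbol with probability at least $S_A^\circ/(2S_A)$. Only $n$ new symbols are found, so $G(A,A)\le2nS_A/S_A^\circ$. Together, these bounds give
\begin{equation}
 Z_A\prec1+1_{\mathcal T_A\cup\mathcal E_A}\frac{S_A}{S_A^\circ}.
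 \label{apriori}
\end{equation}

\subsection{Case of $0<x<\infty$}

We first determine the tail of $\pi_A$. Fix $0<a\le1$ and a small $\delta>0$. By Eq.~(\ref{rowlower}), $S_A/S_A^\circ\prec1+w_A^*N^{-\phi}$. Up to a negligible event, $Z_A\ge N^a/2$ therefore requires both $\mathcal T_A\cup\mathcal E_A$ and $w_A^*\ge N^{\phi+a-\delta}$. The latter event belongs to $\mathcal F$, so the joint probability is at most $2N^{-2}\cdot N^2\Prob(w\ge N^{\phi+a-\delta})$.

For the lower bound, Eq.~(\ref{apriori}) gives $\E[Z_A;Z_A>N^\eta]=O(1/N)$ for every $\eta>0$. Since $\E Z_A=1$, it follows that $\Prob(Z_A\ge1/2)\ge N^{-o(1)}$. Outside $\mathcal T_A$ we have $\Omega'\ge\Omega/2$. By Eq.~(\ref{rowupper}), the event
\[
 \Omega'\ge\frac1{4N},\qquad S_A'\le N^{\phi+\delta}
\]
thus has probability at least $N^{-o(1)}$. It is independent of $w_{AAA}$. If also $w_{AAA}\ge4N^{\phi+a+\delta}$, then $\Omega\ge N^{a-1}$ by Eq.~(\ref{odds}). Letting $\delta\to0$ in both bounds, we have proved
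\begin{equation}
 \Prob\left(\pi_A\ge\tfrac12N^{a-1}\right)=N^{-x(\phi+a)^2+o(1)},
 \qquad 0<a\le1.
 \label{tail}
\end{equation}

Now fix a real $k\ge2$. Dividing the range of $a$ into short intervals, we deduce that, for any event $\mathcal A$,
\begin{equation}
 \E|\Delta_A|^k\ge N^{\tau_k-o(1)},\qquad
 \E[|\Delta_A|^k;\mathcal A]\le N^{o(1)}\left(\Prob(\mathcal A)+N^{\tau_k}\right).
 \label{restricted}
\end{equation}
The remaining fluctuations come from the centered column sums $\xi=\one P-\one$, which are related to $\Delta$ by
\begin{equation}
 \Delta=\xi+\Delta P.
 \label{linear}
\end{equation}
The variable $\xi_A$ is a sum of $N$ independent copies of $Y=P(B,A)-1/N$. Appendix~\ref{columns} shows that
\begin{equation}
 \E|\xi_A|^k=N^{\mu_k+o(1)},\qquad
 N\E|Y|^k\le N^{\mu_k+o(1)},\qquad
 \mu_k\equiv\max\{k\chi_2/2,\chi_k\}.
 \label{xi}
\end{equation}
Since $\|\xi\|_k\le(1+\kappa)\|\Delta\|_k$, symmetry gives $\E|\Delta_A|^k\ge N^{\mu_k-o(1)}$.

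For the upper bound, fix $0<\delta<1$ and write $P=H+L$, where $H$ contains the entries larger than $\gamma=N^{-\delta}$. Let $\Pi$ be the orthogonal projection onto vectors of sum zero. The rows of $L\Pi$ are independent and have squared norm at most $\gamma$. By symmetry they are centered, and their covariance is a multiple of $\Pi$, of norm at most $\gamma/(N-1)$.

We use the matrix Bernstein inequality \cite{Tropp}. It states that independent centered $N\times N$ matrices $D_i$, with $\|D_i\|\le b$ and with $\sum\E D_iD_i^{\mathsf T}$ and $\sum\E D_i^{\mathsf T}D_i$ of norm at most $s^2$, satisfy
\[
 \Prob\left(\Big\|\sum D_i\Big\|\ge z\right)\le2N\exp\left(-\frac{z^2/2}{s^2+bz/3}\right).
\]
Applied to the rows, with $b=\sqrt\gamma$ and $s^2=2\gamma$, it gives $\|L\Pi\|_{2\to2}\prec\sqrt\gamma$. Also $\|fL\Pi\|_\infty\le2\kappa\|f\|_\infty$. By interpolation, $\|L\Pi\|_{k\to k}\le1/2$ outside a negligible event. As $\Delta P=\Delta P\Pi$, Eq.~(\ref{linear}) then implies
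\[
 \|\Delta\|_k\le2\|\xi\|_k+4\kappa\|\Delta 1_{\mathcal H}\|_k,
\]
where $\mathcal H$ is the set of nonzero rows of $H$. By Markov's inequality,
\[
 \Prob(A\in\mathcal H)\le N\Prob(|Y|>\gamma/2)\le N^{\mu_k+k\delta+o(1)}.
\]
We take $k$th moments, use Eq.~(\ref{restricted}) with $\mathcal A=\{A\in\mathcal H\}$, and let $\delta\to0$. This proves that, for every $k\ge2$ and $0<x<\infty$,
\begin{equation}
 \E|N\pi_A-1|^k=N^{\max\{k\chi_2/2,\ \chi_k,\ \tau_k\}+o(1)}.
 \label{moments}
\end{equation}
The three exponents correspond to Gaussian fluctuations, to a single heavy rule that produces $A$, and to the rule $A\to AA$.

It remains to compare them. We have $h_k(a)-h_k(0)=(k-2x\phi)a-xa^2$, which decreases with $x$ for $a>0$. For $k=2$ it is less than $2$ on $[0,1]$, so $\tau_2<\chi_2$. For $k=4$ and $x\le3/10$ it increases on $[0,1]$, and it equals $2$ at $x=3/10$, $a=1$. Thus $\tau_4\le\chi_4$ for $x\ge3/10$, whereas $\tau_4=h_4(1)\ge\chi_4$ for $x\le3/10$. Substituting Eq.~(\ref{chi}), we conclude that $1-U=N^{u(x)+o(1)}$ whenever $\epsilon\ln N\to x$, where
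\begin{equation}
 u(x)=\begin{cases}
 2-\sqrt{8x}-x,&0<x\le1/8,\\
 1/2-x+1/(16x),&1/8\le x\le3/10,\\
 4x-1+1/(16x),&3/10\le x\le3/8,\\
 5-4x-17/(16x),&3/8\le x\le7/8,\\
 2/x-2,&7/8\le x\le1,\\
 0,&x\ge1.
 \end{cases}
 \label{u}
\end{equation}
Since the sequence of temperatures was arbitrary, the convergence is locally uniform in $x$.

\subsection{Case of $x=0$}
\label{cold}

The exponent $u$ approaches its supremum $2$ only as $x\to0$, so this case needs a finer analysis. Put
\[
 \alpha=\sqrt{8\epsilon\ell}=2\sqrt\ell/\sigma,\qquad t=N^{-\alpha}.
\]
Then $\alpha\to0$, and $t$ is the variable in Eq.~(\ref{main}). Passing to a subsequence, we may assume that $t$ converges.

Consider first the grammars outside $\mathcal T_A$. Let $y=\frac12\E\sum_{B,C}M_{ABC}^2\le1/2$. Appendix~\ref{two} proves that
\begin{equation}
 \E[\Delta_A^2;\mathcal T_A^c]=\frac{y}{1-y}+o(1).
 \label{bulk}
\end{equation}
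For fixed $\alpha<1$, the classical formula for the participation ratio of the random energy model is $2y\to1-\alpha$ \cite{Bovier}. The sum $\sum M^2=S_A(2\sigma)/S_A(\sigma)^2$ increases with $\sigma$, because $\ln S_A$ is convex in $\sigma$. Hence $y\to1/2$ in the present case. In particular, the probability of the heaviest rule of a row tends to one in probability. Using Eqs.~(\ref{three}) and (\ref{apriori}) for the fourth moment, we obtain
\begin{equation}
 \E[\Delta_A^2;\mathcal T_A^c]\to1,\qquad
 \E[\Delta_A^4;\mathcal T_A^c]=O(N^{3/2}).
 \label{outside}
\end{equation}

On $\mathcal T_A$, the rate of leaving $A$ is small, but the rate of entering it may be smaller still. To compare the two, let $\omega$ be the largest weight of row $A$ other than $w_{AAA}$, and put $\Gamma=N^2\Prob(\mathcal T_A|\omega)$. Conditioning on $\mathcal T_A$ multiplies the law of the weights other than $w_{AAA}$ by $\Gamma$. Since $\Gamma/N^2$ is the minimum of $N^2-1$ uniform variables, $\E\Gamma=1$ and $\E\Gamma^2\le2$. Consequently, an event of vanishing probability that does not involve $w_{AAA}$ still has vanishing probability given $\mathcal T_A$.

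Let $\bar\Phi$ be the standard Gaussian tail. By Mills' ratio,
\begin{equation}
 \frac{\bar\Phi\big(g+s/(2\sqrt\ell)\big)}{\bar\Phi(g)}\to\mathrm e^{-s}
 \qquad\text{if } g\sim2\sqrt\ell.
 \label{mills}
\end{equation}
This applies in probability to $g=\sigma^{-1}\ln\omega$. Given $\mathcal T_A$, the variable $\rho=(\omega/w_{AAA})^\alpha$ is therefore asymptotically uniform on $(0,1)$ and independent of the other weights. On $\mathcal T_A$, Eq.~(\ref{odds}) gives
\begin{equation}
 \left(\frac{\omega}{S_A'}\right)^\alpha\frac{t\,(N\Omega')^\alpha}{\rho}
 \le\Omega^\alpha\le2^\alpha\frac{t\,(N\Omega')^\alpha}{\rho}.
 \label{sandwich}
\end{equation}
Under the original law, $\omega=w_A^*$ and $\Omega/2\le\Omega'\le\Omega\le N^{-1/2}$ with probability tending to one. If $t\to0$, it follows that $\Omega^\alpha\le2^\alpha\sqrt t/\rho\to0$ in probability given $\mathcal T_A$, and hence $\pi_A\to0$.

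If $t$ has a positive limit, then $\alpha\ell$ is bounded, and any factor $N^{o(1)}$ tends to one when raised to the power $\alpha$. For this case, Appendix~\ref{maxproduct} shows that $S_A/w_A^*\prec1$ and that the conditional law of $Z_A^\alpha$ given $\mathcal F$ converges in probability to a fixed law on $[0,1]$. A variable $V$ with this law has mean
\begin{equation}
 c=(1-q)\exp\left(2\int_0^q\frac{\mathrm df}{\ln(1/f)}\right)=0.948\ldots,
 \label{c}
\end{equation}
where $q=0.203\ldots$ is the root of $q=\mathrm e^{-2(1-q)}$ in $(0,1)$. Outside $\mathcal T_A$, the variable $\Gamma$ agrees with a function of $w_A^*$, which is $\mathcal F$-measurable. So $(N\Omega')^\alpha$ converges in law to $V$, asymptotically independently of $\Gamma$, and it has the same limit given $\mathcal T_A$. By Eq.~(\ref{sandwich}), $\Omega^\alpha$ is then asymptotically distributed as $tV/\rho$, with $V$ and $\rho$ independent. This ratio has no atom at one, and it exceeds one with probability $ct$.

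Because $\alpha\to0$, we reach the same conclusion in both cases. \emph{Given $\mathcal T_A$, the probability of occurrence $\pi_A$ is close to one with probability $ct+o(1)$, and is otherwise close to zero.} Hence $\E[\Delta_A^k;\mathcal T_A]=N^{k-2}(ct+o(1))$ for $k=2,4$. Adding Eq.~(\ref{outside}) gives
\begin{equation}
 \E\Delta_A^2=1+ct+o(1),\qquad \E\Delta_A^4=N^2\big(ct+o(1)\big).
 \label{coldmoments}
\end{equation}

\subsection{Depth and Position of Dips}

Every sequence of temperatures has a subsequence along which $\epsilon\ell\to x\in[0,\infty]$. If $x=0$, Eq.~(\ref{main}) follows from Eq.~(\ref{coldmoments}). If $x>0$, then $t\to0$ and $U=o(N^2)$. The latter holds by Eq.~(\ref{u}) for finite $x$, and by the last part of Appendix~\ref{columns} for $x=\infty$. This proves Eq.~(\ref{main}) uniformly in $\epsilon>0$.

The function $s/(1+s)^2$ is strictly increasing on $[0,1]$. Therefore
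\begin{equation}
 U^*\equiv\inf_{\epsilon>0}U\sim-\frac{c}{3(1+c)^2}N^2=-0.0832\ldots\times N^2,
 \label{depth}
\end{equation}
and $U/U^*\to1$ if and only if $\epsilon\ln^3N\to0$.

Equation~(\ref{u}) shows that this is not the only dip. The function $u$ has a strict local maximum at $x=\sqrt{17}/8$. Since $U$ is continuous in $\epsilon$ and the convergence is locally uniform, $U$ has for all large $N$ a local minimum with
\begin{equation}
 \epsilon\sim\frac{\sqrt{17}}{8\ln N},\qquad U=-N^{5-\sqrt{17}+o(1)}.
 \label{second}
\end{equation}
Near this point $u$ is analytic. The dip arises because the fourth moment is governed by rules of probability $N^{-o(1)}$, while the variance is still governed by much lighter rules. Between the two dips, $U$ has a local maximum $-N^{49/120+o(1)}$ at $\epsilon\sim3/(10\ln N)$. Here $u$ has a cusp, at which the self-reproducing rule takes control of the fourth moment.

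\section{Conclusion}
\label{conclusion}

The depth of the Binder dip diverges algebraically, as Nakaishi and Hukushima inferred from their data. We have shown that the exponent is two and have found the amplitude. By Eq.~(\ref{outside}), the leading term comes entirely from grammars in which the heaviest rule of some symbol reproduces that symbol twice. These form a fraction $1-(1-N^{-2})^N\sim1/N$ of the ensemble.

The dip therefore does not locate a transition of typical grammars. It lies at $x\to0$, and the second dip lies at $x=\sqrt{17}/8$. At the freezing point $x=1/8$ of Refs.~\cite{GDG,DeGiuli26}, the exponent $u$ is monotone and has a continuous derivative. Its second derivative jumps there, so the Binder parameter does register freezing, but not by a dip.

Some questions remain open. To leading order, $U$ is flat throughout the window $\epsilon=o(\ln^{-3}N)$. We have not located the minimum within this window, nor decided whether it is attained at positive $\epsilon$ for large $N$. The power law fitted in Ref.~\cite{NH} to the position is thus neither confirmed nor excluded. Our results are asymptotic and do not say at which $N$ the second dip becomes visible. They also concern only $p=0$. For $p>0$, derivations can end before a self-reproducing symbol is reached, and it would be interesting to know how this changes the dip.

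\appendix

\section{Exploration of a grammar by random walks}
\label{walks}

We prove Eq.~(\ref{three}). Estimating moments by several walks that reveal their common environment is a method used by Bordenave, Caputo, and Salez \cite{BCS}. We stop the walks according to the number of distinct symbols visited, so that the estimates also hold in grammars with traps.

Condition on $\mathcal F$. Each row consists of $N^2$ \emph{slots} with fixed probabilities, and each slot hides two \emph{entries}, the children in its rule. A step of the chain chooses a slot and then an entry by a fair coin. Run at most $n$ walks one after another, each until its time $T$ or earlier. When a slot is first chosen, reveal its entries one at a time.

A symbol is \emph{known} if it has appeared as a starting point or as an entry, or if it belongs to a prescribed set of at most two symbols. A \emph{collision} occurs when a newly revealed entry, or a uniformly drawn starting point, is already known. A slot revealed without collision takes the walk to a new symbol. For fixed $j$, only $O(n^2)$ draws therefore precede the $j$th collision. Each draw takes any given value with conditional probability at most $(1+O(n^2/N))/N$. Hence
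\begin{equation}
 \Prob(\text{at least $j$ collisions}\,|\,\mathcal F)=O\big((n^4/N)^j\big).
 \label{collisions}
\end{equation}
A previously unknown symbol has no revealed slot. So \emph{once a walk reaches a previously unknown symbol, it visits only such symbols until it makes a collision.}

For the bound on $R$, declare $A$ known and run $m$ walks from independent uniform points, with $m$ fixed. Each walk that visits $A$ makes a collision. Thus $\E[(N^{-1}\sum_BR(B,A))^m]=O((n^4/N)^m)$. Markov's inequality with large $m$ gives the claim.

For the bound on $K$, declare $B$ and $C$ known and run $m$ walks from $B$. If all end at $C$ and there are fewer than $m$ collisions, some walk makes no collision, and that walk can reveal no slot. We bound the probability that a given walk reveals no slot, when fewer than $m$ collisions precede it.

At the start of this walk, call a symbol \emph{active} if it has a revealed slot, and let $s$ be the number of revealed slots. There are at most $s$ active symbols. Each occurs at most once as an entry without collision, so at most $s+m$ entries are active. Every revealed slot has an active entry, except possibly the at most $m$ slots used in a final step. Hence at most $2m$ slots have two active entries.

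Consider the first visits of the walk to its first $n-1$ distinct symbols. At all but $2m$ of them, it has conditional probability at least $1/2$ of choosing an unrevealed slot or moving to an inactive symbol. Either event forces it to reveal a slot. Therefore
\[
 \E K(B,C)^m\le O\big((n^4/N)^m\big)+m\,2^{2m+1-n}.
\]
Markov's inequality and a union bound give the claim.

For the bound on $\mathcal E_A$, run $n$ walks from $A$. Regard each revealed entry as an edge from the symbol of its row to the entry. The edges without collision form a tree directed away from $A$. Suppose that at most two collisions precede a walk, and that the heaviest slot of $A$ has not been revealed to be $AA$. We claim that, with conditional probability at least $1/4$, the walk is self-avoiding or makes a new collision. There are three cases.
\begin{enumerate}
\item No slot contains two collision edges. While the walk stays on the tree, it meets each of the at most two affected slots at most once. Each time, the coin avoids the collision edge with probability $1/2$.
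\item Both collision edges lie in one slot of a symbol $B\ne A$. With probability at least $1/2$, the first step avoids the first edge of the tree path to $B$. The walk then cannot reach $B$ without a new collision.
\item Both lie in one slot of $A$. If this slot is $AA$, it is not the heaviest and has probability at most $1/2$. Otherwise one of its entries differs from $A$. So with probability at least $1/2$, the first step leaves $A$ or makes a new collision. After it leaves $A$, only tree edges are available until a new collision occurs.
\end{enumerate}
On $\mathcal E_A$, all $n$ walks intersect themselves with probability at least $(1-1/n)^n\ge1/4$. If there are at most two collisions, at least $n-2$ walks make none. Consequently
\[
 \tfrac14\Prob(\mathcal E_A|\mathcal F)\le O\big((n^4/N)^3\big)+n^2(3/4)^{n-2},
\]
which completes the proof of Eq.~(\ref{three}).

\section{Moments of column sums}
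\label{columns}

Rosenthal's inequality \cite{Rosenthal} states that, for independent centered $Y_i$ and $k\ge2$, the moment $\E|\sum Y_i|^k$ is bounded above and below by multiples of $(\sum\E Y_i^2)^{k/2}+\sum\E|Y_i|^k$, with constants depending only on $k$.

Index the rules of row $B$ by $i=(C,D)$. Then
\begin{equation}
 Y=\frac1{S_B}\sum_i\beta_iw_i,\qquad
 \beta_i=\frac{1_{C=A}+1_{D=A}}2-\frac1N.
 \label{Y}
\end{equation}
The coefficients satisfy $\sum\beta_i=0$, $|\beta_i|\le1$, $\sum|\beta_i|\le2N$, and $\sum\beta_i^2=(N-1)/2$.

Let $0<x<\infty$. Since $|Y|\le1$,
\[
 |Y|\le\frac{N^\phi}{S_B}\Big|\sum_i\beta_iv_i\Big|
 +\min\Big\{1,\sum_i|\beta_i|1_{w_i>N^\phi}\Big\}.
\]
The $k$th moment of the last term is at most its mean, which is at most $2N\E v^k$. In the first term, $N^\phi/S_B\prec1$, and each $v_i$ may be centered. Rosenthal's inequality and Eq.~(\ref{v}) give
\begin{equation}
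 \E|Y|^k\le N^{o(1)}\left(N^{k(\chi_2-1)/2}+N^{\chi_k-1}\right).
 \label{Yupper}
\end{equation}

For a lower bound, pair $N$ rules that have $A$ as a child with $N$ rules that do not. Independent exchanges of the weights within pairs preserve both their law and $S_B$. Given the unordered pairs and the other weights, $Y$ is a constant plus a sum with independent signs, whose coefficients are at least $|M_i-M_{i'}|/4$ in absolute value. Bounding the conditional $k$th moment below by the conditional variance to the power $k/2$ gives
\[
 \E|Y|^k\ge4^{-k}N\,\E|M_i-M_{i'}|^k.
\]
For $-\phi<a\le0$, require that $w_i\ge N^{\phi+a}$, that $w_{i'}\le1$, and that the other weights have sum at most $N^{\phi+\delta}$. By Eq.~(\ref{rowupper}), this event has probability $N^{-x(\phi+a)^2+o(1)}$, and on it $M_i-M_{i'}\ge N^{a-\delta}/4$. Thus $N\E|Y|^k\ge N^{\chi_k-o(1)}$. Together with Eq.~(\ref{Yupper}) and Rosenthal's inequality for $\xi_A$, this proves Eq.~(\ref{xi}).

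Finally, let $x=\infty$. For fixed small $\delta>0$, let $\mathcal W$ be the event that all weights lie in $[N^{-\delta},N^\delta]$. For large $N$,
\[
 \Prob(\mathcal W^c)\le2N^{3-\epsilon\ell\delta^2}\le\sigma^4N^{-20}.
\]
On $\mathcal W$, all entries of $P$ lie between $N^{-1-2\delta}$ and $N^{-1+2\delta}$. Hence $\|\Delta P\|_1\le(1-N^{-2\delta})\|\Delta\|_1$ and $\|\Delta P\|_\infty\le N^{2\delta-1}\|\Delta\|_1$. By Eqs.~(\ref{kappa}) and (\ref{linear}),
\[
 \|\Delta\|_4\le2N^{4\delta}\|\xi\|_4,\qquad
 \|\xi\|_2\le2N^{2\delta}\|\Delta\|_2.
\]
Given $\mathcal W$, the weights are still independent and identically distributed. By the mean value theorem for the exponential, they satisfy $\operatorname{Var}w\ge N^{-2\delta}\sigma^2/2$ and $\E(w-1)^4\le3N^{4\delta}\sigma^4$. Equation~(\ref{Y}), with $S_B=N^{2+O(\delta)}$, now gives
\[
 \E[\xi_A^2|\mathcal W]\ge\sigma^2N^{-2-O(\delta)},\qquad
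 \E[\xi_A^4|\mathcal W]\le\sigma^4N^{-4+O(\delta)}.
\]
The event $\mathcal W^c$ contributes at most $\sigma^4N^{-16}$ to $\E\Delta_A^4$. Thus $1-U\le N^{O(\delta)}$, and in particular $U=o(N^2)$.

\section{Variance without the self-reproducing rule}
\label{two}

The estimates of this appendix are uniform in $\epsilon$. Put $Z^{(j)}=\one P^j$. For $j\le j'\le n$, we have $\E Z_A^{(j)}Z_A^{(j')}=N\Prob(X_j=X'_{j'})$, where $X$ and $X'$ are walks in the same grammar with independent uniform starting points. We explore them in this order, as in Appendix~\ref{walks}. By Eq.~(\ref{collisions}), outcomes with two or more collisions have probability at most $N^{-2+o(1)}$.

To reach $X_j$, the second walk must make a collision. If this is the only one, then $X$ is self-avoiding, and $X'$ reveals no slot after the collision. So, for some $0\le i\le j$, it lands on $X_{j-i}$ at time $j'-i$ and follows the last $i$ edges of $X$. The landing has probability $N^{-1}+O(N^{-2+o(1)})$. Each edge is followed with half the probability of its slot. These slots were chosen in distinct, independent rows, and the mean probability of a chosen slot is $2y$. Hence
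\begin{equation}
 \E Z_A^{(j)}Z_A^{(j')}=\sum_{i=0}^jy^i+O(N^{-1+o(1)}).
 \label{covariance}
\end{equation}

Now let both walks make $n$ steps from a common uniform starting point, again with at most one collision. Suppose first that $X'$ reveals no slot. The revealed graph is a tree with at most one extra edge, and a route to $X_n$ is determined by how often it uses that edge. This case has probability at most $(n+1)2^{-n}$.

Otherwise $X'$ must make the collision. It leaves the path of $X$ at some $X_h$ and returns to that path by the collision. It must land beyond $X_h$, since it would otherwise need more than $n$ steps to reach $X_n$. It thus lands on some $X_{n-i}$ at time $n-i$ and follows the last $i$ edges. So $N$ times the meeting probability is at most $\sum_{i=0}^ny^i+O(N^{-1+o(1)})$.

The mean squared Frobenius norm of $\Pi P^n$ is $N$ times the difference between the meeting probabilities for common and for independent starting points. Therefore
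\begin{equation}
 \E\|\Pi P^n\|_F^2\le N^{-1+o(1)}.
 \label{frobenius}
\end{equation}
Let $\mathcal G$ be the event that no $\mathcal T_B$ or $\mathcal E_B$ occurs. Then $\Prob(\mathcal G^c)\le2/N$, and $1_{\mathcal G}\|\Delta\|_2^2\prec N$ by Eq.~(\ref{apriori}). Since $Z-Z^{(n)}=\Delta\Pi P^n$, symmetry and Eq.~(\ref{frobenius}) give $\E[(Z_A-Z_A^{(n)})^2;\mathcal G]\to0$.

Let $\hat Z_A$ equal $Z_A$ outside $\mathcal T_A\cup\mathcal E_A$ and zero on it. For fixed $j$, both $\hat Z_A$ and $Z_A^{(j)}\le\kappa^j$ are $\prec1$, so $\mathcal G^c$ contributes $o(1)$ to their second moments. By Eq.~(\ref{covariance}), $\E(Z_A^{(n)}-Z_A^{(j)})^2\le2^{-j}+o(1)$. Thus
\begin{equation}
 \E(\hat Z_A-Z_A^{(j)})^2\le2^{-j}+o(1).
 \label{local}
\end{equation}
Letting $j\to\infty$ after $N\to\infty$ gives $\E(\hat Z_A-1)^2=y/(1-y)+o(1)$. Since $\E[\Delta_A^2;\mathcal E_A]\le N^{-1/2}$, Eq.~(\ref{bulk}) follows.

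\section{Limit law of $Z_A^\alpha$}
\label{maxproduct}

We assume that $\alpha\ell$ is bounded. Poisson trees appear as local limits of heavy-tailed Markov chains in Ref.~\cite{BCCP}, and recursions of the type below are surveyed in Ref.~\cite{AB}.

\subsection{Reduction to a Maximum}

For each rule $B\to CD$, draw edges from $B$ to $C$ and from $B$ to $D$, both with the value
\[
 r=(w_{BCD}/w_B^*)^\alpha\in(0,1].
\]
These values are the ratios $w/w^*$ of the model at $x=1/8$, where $b_0=\phi$. By Eq.~(\ref{rowlower}), $r\prec v$, with $v$ the truncated weight of that model. Equation~(\ref{v}) with $k=1$ and the Chernoff bound then show that the sum of $r$ over any row is $\prec1$. The same holds for the sum over the edges entering any symbol. In particular, $S_B/w_B^*=\sum r^{1/\alpha}\prec1$.

Stationarity reads $Z_A=\frac12\sum_{e:B\to A}M_eZ_B$, with $M_e=r_e^{1/\alpha}w_B^*/S_B$. Hence
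\[
 \max_{e:B\to A}r_e^{1/\alpha}Z_B\prec Z_A\prec\max_{e:B\to A}r_e^{1/\alpha-1}Z_B.
\]
Put $z_A=Z_A^\alpha$ and $(\Psi f)_A=\max_{e:B\to A}r_ef_B$. On $\mathcal G$ we have $\max_A Z_A\prec1$, and $r^{1-\alpha}-r\to0$ uniformly on $[0,1]$. Taking powers gives $\max_A z_A\le1+o(1)$ and $\|z-\Psi z\|_\infty\to0$ in probability. The map $\Psi$ is monotone and does not increase distances in the maximum norm. For fixed $j$, therefore,
\begin{equation}
 z=\Psi^jz+o(1)\le\Psi^j\one+o(1)
 \label{psi}
\end{equation}
in probability, uniformly over the symbols.

\subsection{Recursion on a Poisson Tree}

Apply $N^2\bar\Phi$ to the ranked Gaussian variables of a row. The resulting points converge to the points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. By Eq.~(\ref{mills}), the values $r$ in the row converge to $\{\Gamma_1/\Gamma_i\}_{i\ge1}$. Their mean measure $\lambda$ has a unit atom at one and satisfies
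\[
 \lambda((s,1])=1+(1/s-1)\E\Gamma_1=1/s,\qquad 0<s<1.
\]

Fix $\eta>0$ and retain only the edges with $r\ge\eta$. The out-degree of a symbol then has bounded second moment. Indeed, given the largest Gaussian variable $g$ of its row, the number of other retained rules is binomial, with mean $O(1+N^2\bar\Phi(g))$ by Mills' ratio. By the law of large numbers, the empirical measure of the retained edge values, divided by $N$, tends to $2\lambda$ on $[\eta,1]$.

Given $\mathcal F$, the endpoints of these edges are independent uniform symbols, conditioned on distinct rules of a row having distinct right-hand sides. This condition has probability tending to one. Explore backward from $A$ to a fixed depth. Each unexplored edge enters a given symbol with probability $(1+o(1))/N$. By the bound on out-degrees, the probability of meeting any symbol twice tends to zero. Conditionally on $\mathcal F$, the neighborhood therefore converges to a tree in which the edges entering each vertex form an independent Poisson process of intensity $2\lambda$. Discarding the edges below $\eta$ changes $\Psi^jf$ by at most $\eta$ when $0\le f\le1$. Hence $(\Psi^j\one)_A$ converges in conditional law to its value at the root of the full tree.

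On this tree, let $\mathcal C$ be the set of vertices with an infinite backward path of edges of value one. These edges form a branching process with Poisson offspring of mean two, so the root lies in $\mathcal C$ with probability $1-q$. The sequence $\Psi^j\one$ decreases and $\Psi^j1_{\mathcal C}$ increases. Let $\overline V\ge\underline V$ be their limits at the root. Only finitely many entering edges exceed any positive level, so both limits satisfy
\[
 V\overset{d}{=}\max_ir_iV_i,
\]
where $\{r_i\}$ is the Poisson process and the $V_i$ are independent copies of $V$. Both take values in $[0,1]$ and have an atom at one.

For any such solution, the distribution function $F$ satisfies
\begin{equation}
 J(s)\equiv-s\ln F(s)=2\E[V;V>s],\qquad 0<s<1.
 \label{rde}
\end{equation}
The limits $s\uparrow1$ and $s\downarrow0$ give $F(1-)=q$ and $F(0+)=0$. Across a jump of $F$ in $(0,1)$, Eq.~(\ref{rde}) would leave $\ln F-2F$ unchanged. This is impossible, since $0<F\le q<1/2$ there. Thus $F$ is continuous on $(0,1)$. From $\mathrm dJ=-2s\,\mathrm dF$ we get $\mathrm d\ln J=2\,\mathrm dF/\ln F$. Integrating, with $J(0+)=2\E V$ and $J(1-)=2(1-q)$, gives $\E V=c$ as in Eq.~(\ref{c}). In particular, $\overline V$ and $\underline V$ have the same mean, and so they are equal almost surely. We denote them by $V$.

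\subsection{Matching Lower Bound}

Return to the finite grammar. Let $D_i(B)$ count the paths of $i$ edges of value one that end at $B$, and let $\mathcal C_i=\{B:D_i(B)>0\}$. For fixed $i$, the variable $D_i(B)$ converges in law to the size of generation $i$ of the branching process. By Sec.~\ref{cold}, the heaviest rule has probability $1-o(1)$ in all but a vanishing fraction of the rows. Hence $Z_B^{(i)}\ge2^{-i}D_i(B)-o(1)$ in probability. Equation~(\ref{local}) gives, for $\theta>0$,
\[
 \Prob(B\in\mathcal C_i,\ Z_B<\theta)
 \le\Prob\big(0<2^{-i}D_i(B)\le3\theta\big)+2^{-i}\theta^{-2}+o(1).
\]
In a supercritical branching process of finite variance, the generation size divided by its mean converges almost surely, and the limit is positive on survival \cite{AN}. The right-hand side therefore vanishes as $N\to\infty$, $i\to\infty$, and $\theta\to0$, in this order. Since $\theta^\alpha\to1$, the set
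\[
 \mathcal B_i=\{B\in\mathcal C_i:z_B<1-\eta\}
\]
has a mean density that vanishes as $N\to\infty$ and then $i\to\infty$.

By the Cauchy--Schwarz inequality and the bound on out-degrees, the retained edges leaving a set of mean density $b$ reach a set of mean density $O(\sqrt b)$. We iterate this $j$ times and use symmetry. With probability tending to one in the same limit, no path of $j$ retained edges leads from $\mathcal B_i$ to $A$. Equation~(\ref{psi}) then gives
\[
 (\Psi^j1_{\mathcal C_i})_A-2\eta-o(1)\le z_A\le(\Psi^j\one)_A+o(1).
\]
The two outer terms converge jointly to their values on the tree, where $1_{\mathcal C_i}\ge1_{\mathcal C}$. Let $N\to\infty$, $i\to\infty$, $\eta\to0$, and $j\to\infty$, in this order. Since $\underline V=\overline V$, the gap between the bounds vanishes in probability. The upper bound converges in conditional law, so the conditional law of $Z_A^\alpha$ given $\mathcal F$ converges in probability to that of $V$.

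\end{document}
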